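# THE COST SURFACE OF BACKPROPAGATION FOR LINEARLY-SEPARABLE PATTERNS: A GLOBAL NORMAL FORM AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Backpropagation moves on a cost surface whose overall shape is rarely known. One of the few general facts about that surface is due to Frasconi, Gori, and Tesi [5, Theorem 1]. For a network with one hidden layer of smooth squashing neurons, trained with a threshold-penalty cost on linearly-separable patterns, they proved that every local minimum is optimal, whatever the number of hidden neurons.

That theorem looks at one configuration at a time, and it leaves the global picture open. *Do the optimal configurations form one region or many? What do the level sets look like? How does the surface depend on the patterns and on the squashing function? Is there a property of the surface for which linear separability is also necessary?*

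The aim of this paper is to answer these questions by identifying the whole surface, up to a change of coordinates in the weight space. With $n$ hidden neurons and a strictly convex threshold penalty, for example, the cost becomes

$$E=\max\{0,\ e_0+|p|^2-|q|^2\},\qquad p\in R^{n+1},\ q\in R^n,$$

where $e_0$ is the cost of the best constant output. The remaining coordinates do not appear. Thus the surface is a single quadratic saddle, cut off at zero. Its optimal configurations have the homotopy type of the sphere $S^{n-1}$, so two hidden neurons suffice to connect them all, for any number of patterns.

A normal form of this kind holds for all the threshold costs of [5], convex or not, and for the cross-entropy. The neuron function need only be continuous and strictly increasing. Under the smoothness hypotheses of [5], the change of coordinates is a diffeomorphism wherever the cost is positive.

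The stronger conclusion also has a converse. For logistic or hyperbolic tangent neurons, if a task needs $k$ hidden neurons, then the Betti numbers of its solution set add up to at least $2^k$ for every $n\ge k$. Hence the normal form holds *if and only if* the patterns are linearly-separable.

Section 2 reviews earlier work and section 3 fixes the notation. In section 4 we prove the normal form, an extension to networks with an arbitrary parallel branch, and the converse. Section 5 gives examples outside the hypotheses, section 6 discusses the consequences for learning, and section 7 concludes.

## 2 What is known on the shape of the cost surface?

### 2.1 Local minima for linearly-separable patterns

Sontag and Sussmann [19] treated networks with no hidden layer. Gori and Tesi [7] allowed a hidden layer, with quadratic cost and asymptotic targets, and [5] dealt with threshold penalties. The idea behind [5, 7] is that the contributions of the patterns to the gradient of a hidden neuron cannot cancel along a separating vector. Our Lemma 1 is an integrated version of that idea.

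Liang *et al.* [13, Theorem 2] showed that an arbitrary network can be added in parallel. Their local minima make no classification errors, provided that the threshold penalty is $C^3$ and the hidden function is twice differentiable with positive slope. Laurent and von Brecht [12] excluded non-optimal minima for leaky rectifiers and the hinge loss, when the two classes have equal weight. Brutzkus *et al.* [2] proved convergence of stochastic gradient descent for leaky rectifiers with frozen output weights. None of these results determines the topology of the level sets.

### 2.2 Connectedness of the sublevel sets

Freeman and Bruna [6] studied whether the sets $\{E\le e\}$ are connected. Venturi *et al.* [20] excluded spurious valleys when there are as many hidden neurons as patterns. For convex costs and neurons such as the leaky rectifier, Nguyen [16, 17] proved connectedness when the first layer has more neurons than there are patterns. Kuditipudi *et al.* [11] connected solutions that are stable under dropout, and showed that excess width alone is not enough. For the exact representation of a teacher network, Şimşek *et al.* [18] found that the symmetric copies of a solution are isolated at minimal width and are joined by one more neuron. We use the same kind of disconnection at minimal width in Theorem 3. Upper bounds on the Betti numbers of sublevel sets are given in [3].

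We are not aware of an earlier normal form for the cost of [5], of a computation of the homotopy type of its sublevel sets, or of a converse like the one below.

## 3 Networks, costs, and notation

As in [5], a learning problem has three ingredients.

- *Network.* There are $d$ inputs, $n\ge1$ hidden neurons, and one output. Let $x_t\in R^{d+1}$ be pattern $t$ with a $1$ appended. The activation of the output neuron is
$$o_t=c+\sum_{i=1}^n v_i f(w_i\cdot x_t). \tag{1}$$
The weights are $\theta=(c,v,W)\in R^N$, where $W=(w_1,\dots,w_n)$ and $N=1+n+n(d+1)$. The function $f:R\to R$ is continuous and strictly increasing, and may be bounded or not. We assume $f(0)=0$. This only requires the linear change of variable $c\mapsto c+f(0)\sum_i v_i$.

- *Learning environment.* There are $T$ patterns with labels $y_t=\pm1$. The two classes have $T_+\ge1$ and $T_-\ge1$ members. The *margin* of pattern $t$ is $m_t=y_to_t$. The patterns are *linearly-separable* if a unit vector $A$ satisfies
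$$y_t\,A\cdot x_t>0,\qquad t=1,\dots,T. \tag{2}$$

- *Cost index.* We put $E(\theta)=\mathcal E(m(\theta))$, where $\mathcal E(m)=\sum_t\ell_{y_t}(m_t)$. The penalties $\ell_+,\ell_-$ are $C^1$ and are of one of two kinds. For a *threshold cost* there is $\mu>0$ such that $\ell_\pm=0$ on $[\mu,\infty)$ and $\ell'_\pm<0$ on $(-\infty,\mu)$. For an *asymptotic cost*, $\ell'_\pm<0$ everywhere and $\ell_\pm(+\infty)=0$.

A squashing function on the output neuron is absorbed into $\ell_\pm$. After a shift of $c$ that makes the two thresholds symmetric, the cost of [5, Theorem 1] is therefore a threshold cost. The cross-entropy and the quadratic cost with asymptotic targets are asymptotic costs.

Three more definitions are needed.

1. The cost of the output bias alone is $E_0(c)=T_+\ell_+(c)+T_-\ell_-(-c)$. With $\bar E=\sup\mathcal E\le\infty$, we have $0<E_0(c)<\bar E$.

2. The *scale* $\chi$ matches the real line with the range of the cost. Writing $j_+=\max\{j,0\}$, it is given by the following table. In each case $\chi^{-1}$ is defined and smooth on $(0,\bar E)$.

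| $\chi(j)$ | $\bar E=\infty$ | $\bar E<\infty$ |
|---|---|---|
| threshold cost | $j_+$ | $\bar E(1-e^{-j_+})$ |
| asymptotic cost | $e^j$ | $\bar E/(1+e^{-j})$ |

3. The *solution set* is the open set $\mathcal P_n=\{\theta: m_t(\theta)>0\text{ for all }t\}$. For a threshold cost it deformation retracts onto $\{E=0\}$: multiply $(c,v)$ by a factor growing from $1$ to $\max\{1,\mu/\min_t m_t\}$.

A nonempty space is called *$j$-connected* if its homotopy groups vanish up to dimension $j$. Thus $0$-connected means path-connected, and $(-1)$-connected means nonempty.

## 4 A normal form for the cost

Up to and including Theorem 2, we assume (2). It is useful to replace the output bias with any continuous map $b:R^K\to R^T$, so that $\theta=(\omega,v,W)$, $N=K+n+n(d+1)$, and

$$m_t(\theta)=b_t(\omega)+\sum_i v_ih_t(w_i),\qquad h_t(w)=y_tf(w\cdot x_t). \tag{3}$$

Network (1) is the case $\omega=c$, $b_t=y_tc$. We also replace $\mathcal E$ with a function $J:R^T\to R$ that satisfies two assumptions.

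**A.1** *$J$ is continuous, and $J(m')<J(m)$ whenever $m'_t>m_t$ for all $t$. Moreover $J(\tau,\dots,\tau)\to\mp\infty$ as $\tau\to\pm\infty$.*

**A.2** *For some $j_*\ge-\infty$, $J$ is $C^1$ with nonzero gradient on $\{J>j_*\}$, and $J_0(\omega):=J(b(\omega))>j_*$ for all $\omega$.*

The *gain* due to the hidden neurons is $Q(\theta)=J_0(\omega)-J(m(\theta))$. We shall find coordinates in which it is a scalar product.

Write $w_i=z_i+s_iA$ with $z_i\perp A$, so that $W$ corresponds to $(z,s)\in R^{nd}\times R^n$. By (2), each $h_t(z_i+s_iA)$ is strictly increasing in $s_i$. Its limits as $s_i\to-\infty$ and $s_i\to+\infty$ are the infimum and the supremum of $h_t$ over $R^{d+1}$, and neither is attained.

For $v\ne0$, we call a continuous curve $W(\tau)$, $\tau\in R$, *rising* if $z$ is constant on it and $v_is_i$ increases strictly from $-\infty$ to $+\infty$ for every $i$ with $v_i\neq0$. Let $I(\omega,v)$ be the set of values of $Q(\omega,v,W)$ over all $W$.

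**Lemma 1** *Let $v\neq0$. Along every rising curve, $Q$ increases strictly and takes all the values in $I(\omega,v)$. This set is an open interval containing $0$. Moreover $I(\omega,v)\subset I(\omega,\lambda v)$ for $\lambda\ge1$, and the union of these intervals is $R$.*

Proof:
Along a rising curve every margin increases strictly, so $Q$ does too. Each margin runs from its infimum over all $W$ to its supremum. Given any $W'$, the margins on the curve are therefore all larger than those of $W'$ for large $\tau$, and all smaller for large $-\tau$. By A.1 and continuity, the value $Q(\omega,v,W')$ is taken on the curve. Hence $I(\omega,v)$ is an open interval.

Now use the rising curve $w_i=\tau v_iA$. Since $f(0)=0$, each sum $\sum_iv_ih_t(w_i)$ has the sign of $\tau$, and so has $Q$. Keep $W$ fixed and replace $v$ by $\lambda v$. For $\tau>0$ the gain increases with $\lambda$ to $+\infty$, and for $\tau<0$ it decreases to $-\infty$. The remaining claims follow. ■

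We now define the new coordinates. Let $\rho(\omega)=-\nabla J(b(\omega))$. By A.1 and A.2, this vector is nonzero and has nonnegative entries. Put

$$g_i=\sum_t\rho_t(\omega)h_t(w_i),\qquad \xi_i=g_i+|v|^2s_i. \tag{4}$$

For $v\ne0$ let $\Pi$ be the orthogonal projection of $R^n$ onto $v^\perp$. Set

$$u=\Pi\xi+\frac{Q}{|v|^2}\,v\quad(v\ne0),\qquad u=g\quad(v=0), \tag{5}$$

and $\Theta(\theta)=(\omega,v,u,z)$. By construction,

$$Q=v\cdot u. \tag{6}$$

The right side is preserved by the flow $Y_\tau(\omega,v,u,z)=(\omega,e^\tau v,e^{-\tau}u,z)$.

**Lemma 2** *$\Theta$ is a homeomorphism of $R^N$ onto an open set $\Omega\subset R^N$, and*

$$\{u=0\}\subset\Omega,\qquad Y_\tau\Omega\subset\Omega\ \text{ for }\tau\ge0,\qquad\text{every orbit of }Y\text{ meets }\Omega. \tag{7}$$

Proof:
Continuity needs checking only at $v=0$. Let $V$ be the open set of those $\theta$ for which $J(m(\omega,\lambda v,W))>j_*$ for all $\lambda\in[0,1]$. It contains $\{v=0\}$. As in the usual proof of the Morse lemma [15], on $V$ we have $Q=v\cdot\bar u$, where

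$$\bar u_i=-\int_0^1\sum_t\partial_tJ\big(m(\omega,\lambda v,W)\big)\,h_t(w_i)\,d\lambda .$$

The function $\Delta=\bar u-\xi$ is continuous on $V$ and vanishes at $v=0$. For $v\ne0$, definition (5) becomes

$$u=\xi+(\mathrm{Id}-\Pi)\Delta, \tag{8}$$

which proves continuity.

Next fix $(\omega,v,z)$ and consider the map $s\mapsto u$. Each $g_i$ is a strictly increasing function of $s_i$. Its range is an open interval $G(\omega)$, which contains $0$ because $\inf h_t<0<\sup h_t$. So for $v=0$ the map is injective, with image $G(\omega)^n$.

For $v\neq0$, each $s_i\mapsto\xi_i$ is an increasing homeomorphism of $R$. Every line $\xi^0+\tau v$ therefore corresponds to a rising curve. The component $\Pi u=\Pi\xi$ identifies the line, and by Lemma 1 the value $v\cdot u=Q$ identifies the point on it. The map is again injective, and its image is the slab

$$\{u:\ v\cdot u\in I(\omega,v)\}. \tag{9}$$

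By invariance of domain, $\Theta$ is a homeomorphism onto an open set. Properties (7) follow from Lemma 1 when $v\neq0$, and from $0\in G(\omega)$ when $v=0$. ■

We speak of the *smooth case* of order $r$, $1\le r\le\infty$, when $f$ and $b$ are $C^{r+1}$, $f'>0$, and $J$ is $C^{r+1}$ on $\{J>j_*\}$. Formula (5) need not be differentiable at $v=0$, and the next Lemma corrects this.

**Lemma 3** *In the smooth case, $u$ can be modified so that (6) and Lemma 2 still hold, with the same $\Omega$, and $\Theta$ is a $C^r$ diffeomorphism on $\{\theta:J(m(\theta))>j_*\}$.*

Proof:
Where $v\ne0$ and $J>j_*$, the map $u$ is $C^r$ and $\partial_su$ is invertible. Indeed, a variation $\delta s$ in its kernel has $\delta\xi=\tau v$ for some $\tau$, and $\delta Q=0$. Each $\partial\xi_i/\partial s_i$ is positive, and each $\partial Q/\partial s_i$ is a positive multiple of $v_i$. Hence $\delta Q$ is a positive multiple of $\tau$, so $\tau=0$ and $\delta s=0$.

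On $V$ the function $\Delta$ is $C^r$, and both $\Delta$ and $\partial_s\Delta$ vanish at $v=0$. Define the continuous function

$$B(\omega,W)=1+2\|(\partial_sg)^{-1}\|+\|\partial_v\Delta|_{v=0}\| .$$

By (8), on some neighborhood $V'\subset V$ of $\{v=0\}$ we have

$$|\Delta|\le B|v|,\qquad\|\partial_s\Delta\|\le\frac1{4B},\qquad\|(\partial_su)^{-1}\|\le B. \tag{10}$$

Choose a smooth $\varepsilon(\omega,W)>0$ such that $\{|v|\le\varepsilon\}\subset V'$ and $|\nabla\varepsilon|\le1/(8B^2)$. A locally finite sum of bump functions with small positive coefficients will do. Let $\kappa=\kappa_0(|v|/\varepsilon)$, where $\kappa_0$ is smooth with values in $[0,1]$, equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|\kappa_0'|\le2$. Replace $u$ by

$$u'=u+\kappa\,\Pi\Delta,$$

the added term being zero at $v=0$ and outside $V'$. This term is orthogonal to $v$, so (6) is preserved. On the support of $\kappa$ we have $|\partial_s\kappa|\le2|\nabla\varepsilon|/\varepsilon$, and (10) gives

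$$\|\partial_s(\kappa\Pi\Delta)\|\le2B|\nabla\varepsilon|+\frac1{4B}\le\frac1{2B}.$$

Fix $(\omega,v,z)$ with $v\ne0$. As a function of $u$, the added term has derivative of norm at most $1/2$. By the contraction principle, $u\mapsto u'$ maps each hyperplane $v\cdot u=\text{const}$ of the slab (9) bijectively onto itself, and its derivative is invertible.

Near $\{v=0\}$, equation (8) gives $u'=\bar u$. This function is $C^r$, and $\partial_s\bar u=\partial_sg$ is invertible at $v=0$. The modified $\Theta$ is thus a continuous bijection onto $\Omega$, hence a homeomorphism, and it is a local $C^r$ diffeomorphism wherever $J>j_*$. ■

When $f$ saturates, $\Omega$ can be a proper subset of $R^N$. We stretch it along the orbits of $Y$.

**Lemma 4** *If an open set $\Omega$ satisfies (7), there is a $C^\infty$ diffeomorphism $\Psi:\Omega\to R^N$ that keeps every point on its orbit.*

Proof:
We may assume $\Omega\ne R^N$. Let $M_1,M_2,\dots$ be compact subsets of $\Omega$ whose interiors cover it. Choose $\tau_j\ge0$ such that $|u|\le1/j$ on $Y_{\tau_j}M_j$, and put

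$$D=\{u=0\}\ \cup\ \bigcup_j\bigcup_{\tau\ge\tau_j}Y_\tau M_j .$$

By (7), $D\subset\Omega$. The set $D$ is closed in $R^N$, because a sequence in $D$ on which $|u|$ is bounded away from zero involves finitely many $j$ and bounded $\tau$.

The function $F(\zeta)=\operatorname{dist}(\zeta,D)/\operatorname{dist}(\zeta,R^N\setminus\Omega)$ is continuous on $\Omega$. Approximate it within $1/2$ by a smooth function, and compose with a smooth $\beta\ge0$ that vanishes on $(-\infty,1/2]$ and satisfies $\beta(x)\ge x-1$. We obtain a smooth $\eta\ge0$ on $\Omega$ with $\eta=0$ on $D$ and $\eta\ge F-2$. Define

$$a(\zeta)=\int_0^\infty\eta(Y_\tau\zeta)\,d\tau,\qquad\Psi(\zeta)=Y_{-a(\zeta)}\zeta .$$

On $M_j$ the integral stops at $\tau_j$, so $a$ is smooth. Its derivative along the flow is $-\eta$. Since each $Y_\tau$ has determinant $1$, the Jacobian determinant of $\Psi$ is $1+\eta>0$.

It remains to prove bijectivity on each orbit. The fixed points of $Y$ lie in $\Omega$ and are fixed by $\Psi$. Any other orbit $\tau\mapsto Y_\tau\zeta$ is injective and, by (7), lies in $\Omega$ exactly for $\tau\in(\tau_*,\infty)$, with $-\infty\le\tau_*<\infty$. On this parameter $\Psi$ acts as

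$$\tau\mapsto\tau-a(Y_\tau\zeta),$$

a function with derivative $1+\eta\ge1$. If $\tau_*=-\infty$, it is a bijection of $R$. Otherwise $Y_{\tau_*}\zeta$ is outside $\Omega$ and at positive distance from $D$. Then $F(Y_\tau\zeta)\ge C/(\tau-\tau_*)$ near $\tau_*$, for some $C>0$. Hence $a(Y_\tau\zeta)\to\infty$ as $\tau\downarrow\tau_*$, and the function is again a bijection onto $R$. ■

Compose $\Theta$ with $\Psi$, which preserves $\omega$, $z$, and $v\cdot u$. In the resulting coordinates put $p=(u-v)/2$ and $q=(u+v)/2$. We obtain a homeomorphism $\theta\mapsto(\omega,p,q,z)$ of $R^N$ onto itself such that

$$J(m(\theta))=J_0(\omega)+|p|^2-|q|^2. \tag{11}$$

In the smooth case it is a $C^r$ diffeomorphism where $J>j_*$. The main result now follows from a suitable choice of $J$.

**Theorem 1** *Consider network (1) with any $n\ge1$, any continuous strictly increasing $f$, and any threshold or asymptotic cost. If the patterns are linearly-separable, there is a homeomorphism*

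$$\Phi:R^N\to R\times R^n\times R^n\times R^{nd},\qquad\theta\mapsto(c,p,q,z),$$

*such that, on the whole weight space,*

$$E=\chi\Big(\chi^{-1}\big(E_0(c)\big)+|p|^2-|q|^2\Big). \tag{12}$$

*If $f$ and $\ell_\pm$ are $C^{r+1}$, $1\le r\le\infty$, and $f'>0$, then $\Phi$ can be chosen to be a $C^r$ diffeomorphism on $\{E>0\}$.*

Proof:
For an asymptotic cost take $J=\chi^{-1}\circ\mathcal E$ and $j_*=-\infty$. For a threshold cost take $j_*=0$ and

$$J(m)=\begin{cases}\chi^{-1}(\mathcal E(m))&\text{if }\min_tm_t<\mu,\\ \mu-\min_tm_t&\text{otherwise.}\end{cases}$$

The first expression is positive, the second is nonpositive, and both tend to zero at their common boundary. So $J$ is continuous.

Wherever $\mathcal E>0$, the gradient of $\mathcal E$ is nonzero, and an increase of all the margins lowers $\mathcal E$ strictly. The limits required by A.1 follow from the table for $\chi$. Together with $E_0>0$, this gives A.1 and A.2. In both cases $\mathcal E=\chi\circ J$, so (12) follows from (11). ■

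**Corollary 1** *Under the hypotheses of Theorem 1:*

*(a) $E$ has no local minimum of positive cost.*

*(b) If $e$ is in the range of $\chi$ and $e<\inf E_0$, then $\{E\le e\}$ is homeomorphic to $S^{n-1}\times[0,\infty)\times R^{N-n}$. For a threshold cost this includes the set $\{E=0\}$.*

*(c) Let the penalties be strictly convex where they are positive, and let $e_0=\min E_0$. In suitable global coordinates, with $p\in R^{n+1}$ and $q\in R^n$, a threshold cost equals $(e_0+|p|^2-|q|^2)_+$ and an asymptotic cost equals $e_0\exp(|p|^2-|q|^2)$.*

Proof:
For (a), increase $|q|$. In (b) the set has the form $\{|q|\ge\varphi(c,p)\}$ with $\varphi$ continuous and positive, and we use $q/|q|$ and $|q|-\varphi$ as coordinates. For a threshold cost, $\inf E_0\ge\min\{\ell_+(0),\ell_-(0)\}>0$, so $e=0$ is allowed.

In (c) we have $\bar E=\infty$, and $E_0$ is strictly convex and tends to infinity in both directions. If $c_*$ is its minimizer, then $p_0=\operatorname{sign}(c-c_*)\sqrt{J_0(c)-J_0(c_*)}$ is a global coordinate replacing $c$. ■

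**Remark 1** Part (a) already contains [5, Theorem 1], and it needs no derivative of $f$. The Multiple Networks of [5, 7] consist of independent one-output nets. If each class is linearly-separable from the rest, their cost is a sum of terms (12), and their solution set has the homotopy type of a product of spheres. ■

We next consider the architecture of [13], in which the output of another network is added to (1). That network may have any depth and any connections. We only require its output on each pattern to be continuous in its own weights. Let $\omega\in R^K$ collect these weights and $c$, and let $E_0(\omega)$ be the cost at $v=0$.

**Theorem 2** *Let the patterns be linearly-separable and let $0<e<\bar E$. For any parallel network, the set $\{E<e\}$ has the homotopy type of the join*

$$\{E_0<e\}*S^{n-1}.$$

*In particular it is $(n-2)$-connected, and it is path-connected if $n\ge2$. There is no local minimum of positive cost.*

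Proof:
Define $J(m)$ as the unique $\tau$ for which $\mathcal E(m_1+\tau,\dots,m_T+\tau)=e$. By the implicit function theorem $J$ is $C^1$, and its partial derivatives are nonpositive with sum $-1$. So A.1 and A.2 hold with $j_*=-\infty$. Also $J$ has the sign of $\mathcal E-e$. By (11),

$$\{E<e\}=\{|q|^2>J_0(\omega)+|p|^2\}.$$

Every point of cost $e$ gives equality here, and so lies in the closure of this set. Since $e$ is arbitrary, no point of positive cost is a local minimum.

Shrinking $p$ and $z$ to zero retracts the set onto $X=\{(\omega,q):|q|^2>J_0(\omega)\}$. Let $U=\{J_0<0\}=\{E_0<e\}$ and

$$X'=(U\times R^n)\cup\big(R^K\times(R^n\setminus\{0\})\big).$$

The map that keeps $\omega$ and the direction of $q$, and adds $J_0(\omega)_+$ to $|q|^2$, is the identity on $U\times R^n$ and is a homeomorphism from $X'$ onto $X$. The two open sets that make up $X'$ are homotopy equivalent to $U$ and to $S^{n-1}$. Their intersection is equivalent to $U\times S^{n-1}$, and the two inclusions correspond to the projections. Thus $X'$ is equivalent to the double mapping cylinder of these projections, which is the join. The join is $S^{n-1}$ if $U$ is empty. Otherwise it is the $n$-fold suspension of $U$, which is $(n-1)$-connected. ■

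We turn to the converse, and drop assumption (2). Suppose that $f$ is odd. With the normalization $f(0)=0$, this includes the logistic function as well as the hyperbolic tangent. The *flip* $(v_i,w_i)\mapsto(-v_i,-w_i)$ of a neuron then preserves all the margins. Let $\mathcal B(X)=\sum_j\dim H_j(X;\mathbb Z_2)$. We use two classical facts.

1. *Smith's inequality* [1, Chap. III]. If a smooth involution of a manifold $X$ has fixed set $X_0$, then $\mathcal B(X_0)\le\mathcal B(X)$. The version for finite-dimensional complexes applies because $X$ has an invariant triangulation [9].

2. *The Borsuk–Ulam theorem* [14, Chaps. 2 and 5]. If $X$ is $j$-connected and $\sigma$ is a continuous involution of $X$, then every continuous $\psi:X\to R^{j+1}$ with $\psi\circ\sigma=-\psi$ has a zero. This is the usual theorem, composed with an equivariant map $S^{j+1}\to X$.

**Theorem 3** *Let $f$ be odd, let the patterns be arbitrary, and let $k$ be the least number of hidden neurons that can classify them correctly. For every $n\ge k$, we have $\mathcal B(\mathcal P_n)\ge2^k$, and $\mathcal P_n$ is not $(n-k)$-connected.*

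Proof:
Both classes are present, so $k\ge1$. By minimality, no $v_i$ vanishes on $\mathcal P_k$. The flips produce all $2^k$ sign vectors of $v$, so $\mathcal P_k$ has at least $2^k$ components. For $n>k$, flip neurons $k+1,\dots,n$ together. The fixed set of this involution of $\mathcal P_n$ consists of the solutions in which all the weights of those neurons are null, and so it is a copy of $\mathcal P_k$. Smith's inequality gives the first claim.

Suppose that $\mathcal P_n$ were $(n-k)$-connected. Let $\sigma$ flip all the neurons, and let $\psi=(v_k,\dots,v_n)\in R^{n-k+1}$. A zero of $\psi$ would be a solution with $k-1$ neurons, a contradiction. ■

**Theorem 4** *Let $f$ be odd, and fix any $n\ge1$, any threshold cost, and any learning environment. The following are equivalent:*

*(i) the patterns are linearly-separable;*

*(ii) some homeomorphism of the weight space brings $E$ to the form (12);*

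*(iii) $\{E=0\}$ has the homotopy type of $S^{n-1}$;*

*(iv) $\{E=0\}$ is nonempty and $(n-2)$-connected;*

*(v) $\{E=0\}$ is nonempty and $\mathcal B(\{E=0\})<4$.*

Proof:
Theorem 1 shows that (i) implies (ii). The proof of Corollary 1(b) shows that (ii) implies (iii), and (iii) implies (iv) and (v). Since $\{E=0\}$ is homotopy equivalent to $\mathcal P_n$, either of (iv) and (v) forces $k=1$ by Theorem 3. Then the sign of some function $c+v_1f(w_1\cdot x)$ separates the classes. As $f$ is strictly increasing, a threshold on $w_1\cdot x$ separates them too, which is (i). ■

## 5 Examples of other surfaces

The first two examples violate linear separability. The last two violate the hypotheses on $f$ and on the penalties.

**Example 1** Take $f=\tanh$ and the patterns $-1,0,1$ on a line. With labels $+,+,-$, the set $\mathcal P_n$ has the homotopy type of a sphere. With labels $+,-,+$, we show that its Euler characteristic is

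$$1+(-1)^n(3^n-2). \tag{13}$$

One change of label thus raises $\mathcal B(\mathcal P_n)$ from $2$ to at least $3^n-3$.

The open set $\mathcal P_n$ has convex fibers over $W$. A partition of unity gives a section, so $\mathcal P_n$ is homotopy equivalent to its projection on $W$. Let $\alpha_i,\beta_i\in(-1,1)$ be the hyperbolic tangents of the input weight and of the bias of neuron $i$. The two increments of its output, from $-1$ to $0$ and from $0$ to $1$, form a positive multiple of

$$\alpha_i\,(1+\alpha_i\beta_i,\ 1-\alpha_i\beta_i).$$

A solution with these hidden weights exists exactly when some combination of these vectors has entries of opposite signs, that is, when they span the plane. So $W$ admits no solution exactly when all the neurons with $\alpha_i\ne0$ have the same product $\gamma=\alpha_i\beta_i$.

Split this exceptional set according to the signs of the $\alpha_i$. The case $\alpha=0$ is an open cell of dimension $n$. Each of the other $3^n-1$ cases is an open cell of dimension $n+1$. Its coordinates are $\gamma\in(-1,1)$, the numbers $|\alpha_i|\in(|\gamma|,1)$ for $\alpha_i\neq0$, and the $\beta_i$ for $\alpha_i=0$. The alternating count of cells is additive on semialgebraic sets [4, Chap. 4]. For an open subset of $R^{2n}$ it equals the Euler characteristic, by Poincaré duality. Subtracting these cells from the open cube gives (13). ■

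**Example 2** The XOR task reduces to Example 1 by adding the two inputs, so $k=2$ for $f=\tanh$. By Theorem 3, its solution set is disconnected for $n=2$, is not $1$-connected for $n=3$, and never has the homotopy type of a sphere. Yet Hamey [8] showed that the quadratic cost of the XOR net with two hidden neurons has no local minima. The topology of the solution set thus detects a lack of separability that the study of local minima can miss. ■

**Example 3** Suppose that $f$ is constant near some $a_0$, as the ordinary rectifier is, and take a threshold cost. Set $w_i=(0,\dots,0,a_0)$ and $v=0$, and let $c$ minimize $E_0$. All nearby networks are constant on the patterns, so this is a local minimum of positive cost. It is the familiar case of dead neurons [2, 12], and it shows that $f$ cannot be merely nondecreasing in Theorem 1. ■

**Example 4** Take the hinge penalty $(1-m)_+$, with $f=\tanh$ and $n=1$. Let $(\pm1,1)$ be positive patterns and $(0,0)$ a negative one. Near $c=1$, $v=0$, $w=(1,0,0)$, write the three output activations as $1+\delta_+$, $1+\delta_-$, $1+\delta_0$. Then $\delta_0$ lies between $\delta_+$ and $\delta_-$, so

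$$E=2+\delta_0+(-\delta_+)_++(-\delta_-)_+\ge2 .$$

This is a local minimum of cost $2$ on linearly-separable patterns. The differentiability of the penalties therefore cannot be dropped from Theorem 1. The hypothesis of equal class weights in [12] excludes this example. ■

## 6 What does the normal form say about learning?

### 6.1 The patterns matter only through the class sizes

Neither the positions of the patterns nor the hidden function $f$ appear in (12). Given $d$, $n$, and the penalties, all linearly-separable tasks with the same $T_+$ and $T_-$ have the same surface up to a change of coordinates. Taking $f(a)=a$ shows that it is also the surface of a network with linear hidden neurons.

### 6.2 Null weights form a saddle of known index

Under the $C^2$ hypotheses of [5], the stationary points of positive cost are given by $p=q=0$ and $E_0'(c)=0$. They have $v=0$, and they form one copy of $R^{nd}$ for each stationary point of $E_0$. Lemma 3 of [5] shows that they are not minima. A $C^1$ change of coordinates between $C^2$ functions preserves the signature of the Hessian at a stationary point. So if $E_0''(c)>0$, there are exactly $n$ negative and $n+1$ positive eigenvalues.

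### 6.3 Each hidden neuron raises the connectivity

By Theorem 2, each added neuron suspends the sublevel sets once. With one neuron, network (1) has two regions of solutions, distinguished by the sign of $v_1$. With two, every set $\{E<e\}$ is connected, even if a deep network with a complicated surface is placed in parallel. With three, every loop in such a set can be contracted. For general patterns, the connectedness result of [17] asks for $T+1$ neurons.

## 7 Conclusions

For linearly-separable patterns, we have replaced the absence of non-optimal local minima with a description of the entire cost surface up to a change of coordinates. For the usual symmetric squashing functions, that description holds for no other learning environment, at any width.

The map $\Phi$ is not an isometry, so it does not preserve gradient trajectories. We make no claim about the convergence of Backpropagation itself, since a descent can escape to infinity on a surface with no non-optimal local minima [10].

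Two questions remain open. The first is whether Theorem 4 holds for neuron functions with no symmetry. The second is whether the exponential growth of the Betti numbers found in Example 1 occurs for every solvable task that is not linearly-separable.
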